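\documentclass[aps,pre,onecolumn,amssymb,amsmath]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Tail Criterion for Diversity-Induced Collective Oscillations in Heterogeneous Populations of Active Rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which frequency distributions allow diversity alone to induce collective firing in a population of active rotators whose central frequency is excitable. The units are noise-free and have global attractive sine coupling of any strength, without delay or phase lag. We prove that firing is induced by every nondegenerate distribution of finite variance, and by every nondegenerate symmetric distribution that obeys the weak law of large numbers. It occurs for suitable small diversities near the excitability threshold and from every nearly synchronous initial state, in infinite as well as large finite populations. The Lorentzian is the borderline case. For every scale mixture of Lorentzians and every diversity, the mean field of an infinite population started from rest converges to a constant. Hence symmetric stable and Student distributions can induce firing from rest if and only if their tail index exceeds one. For distributions with smooth tails, at small diversity near the excitability threshold, we determine the fate of all nearly synchronous initial densities. The mean field tends to a constant below a sharp threshold, and to a unique limit cycle above it, whose period diverges as in a SNIPER bifurcation. We also construct a unimodal distribution with arbitrarily many windows of firing, and show that large diversity suppresses firing for every initial state with a density.
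\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Excitable units that would stay at rest if they were identical may start to fire together when their parameters are spread out. This constructive effect of diversity is one of the basic ways in which a heterogeneous assembly becomes a macroscopic oscillator \cite{PRK,TSTC07}. Its standard model is a globally coupled population of active rotators \cite{SK86}, which is equivalent to the periodically forced Kuramoto model \cite{S88,AFGOP08,CS08}. The classical picture is reentrant: as the diversity grows, a rest state gives way to collective firing, and firing gives way to an asynchronous state.

How far this picture depends on the frequency distribution has remained unclear. The approximate theory of Tessone, Scir\`e, Toral and Colet \cite{TSTC07} predicts it regardless of the distribution. Yet in the Lorentzian case, which the Ott-Antonsen method \cite{OA08,OA09} reduces to a planar system, diversity induces no firing \cite{CS08,LCT10}. Lafuerza, Colet and Toral \cite{LCT10} pointed out this conflict. From numerical results, which include a density with tail $|\omega|^{-3}$, and from an expansion for rapidly decaying densities, they concluded that the transition is generic for distributions with well-defined moments. Komin and Toral \cite{KT10} obtained the threshold for finite variance by a truncated expansion, which suggested instead that infinite variance prevents firing. Klinshov and Franovi\'c \cite{KF19} analyzed the stability of the stationary states for the uniform distribution and found a hysteretic scenario besides the classical one. They asked what becomes of the bifurcation structure for substantially different distributions. A similar sensitivity to the distribution is seen in spiking neural networks \cite{PP22,PM24}.

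Rigorous results on periodic behavior are available for noisy rotators, where diffusion provides a spectral gap \cite{GPPP12,GLP14}. Without noise, an unbounded distribution leaves drifting units at every diversity, and there is no such gap. Landau damping replaces it near the partially locked states of the unforced Kuramoto model \cite{DFG18,D17}. We are not aware of a proof of diversity-induced firing in the presence of drifting units, or of a criterion that tells which tails permit it.

Here we give such a criterion for the noise-free model with any coupling strength $K>0$. Write the frequencies as $\Omega+\Delta X$, where $\Delta$ is the diversity and $\Omega=1$ is the excitability threshold. Suppose that $X$ is nondegenerate, and either centered with finite variance, or symmetric with
\begin{equation}
x\Prob(|X|>x)\to0\qquad(x\to\infty).\label{wlln}
\end{equation}
For symmetric $X$, \eqref{wlln} is the condition for the weak law of large numbers. We prove that every nearly synchronous population then fires for suitable $\Omega<1$ and small $\Delta$ (Theorems \ref{thm1} and \ref{thm3}). This establishes the claim of \cite{LCT10} for all symmetric distributions with a first moment. The limit zero in \eqref{wlln} cannot be replaced by any positive number. Indeed, for scale mixtures of Lorentzians and $|\Omega|<1$, an infinite population started from rest has a convergent mean field at all $K$ and $\Delta$ (Theorem \ref{thm4}). The Lorentzian is thus the edge of a whole class of distributions that do not induce firing.

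For smooth tails and small diversity, we further show that nearly synchronous initial densities undergo a single transition near $\Omega=1$, from stationary states to a unique limit cycle (Theorem \ref{thm2}). Large diversity suppresses firing whenever the initial state has a density (Theorem \ref{thm5}). The proofs borrow the continuation to complex frequencies from Ott and Antonsen \cite{OA08,OA09}, and use the M\"obius structure of the flow \cite{MMS09}. The special role of the Lorentzian comes from an exact sum rule, which balances the contributions of the units near the center of the distribution against those far from it.

The paper is organized as follows. Section \ref{sec2} introduces the model and shows that near synchrony persists. Section \ref{sec3} describes the stationary states and derives the sum rule. Section \ref{sec4} treats the onset of the collective mode. Section \ref{sec5} determines the impact of the tails and of large diversity, and Section \ref{sec6} summarizes the results. The estimates for the drifting units are proved in the Appendix.

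\section{Model and its mean-field formulation}\label{sec2}

We study the system
\begin{equation}
\dot\theta_j=\omega_j-\sin\theta_j+\frac KN\sum_{k=1}^N\sin(\theta_k-\theta_j),\qquad \omega_j=\Omega+\Delta X_j,\qquad K>0.\label{model}
\end{equation}
This is the model of \cite{KF19} without delay, noise and phase lag, with time scaled so that the coefficient of $\sin\theta_j$ is one. For $\Delta=0$ and $|\Omega|<1$, the synchronous population rests at the phase $\arcsin\Omega$.

To treat finite and infinite populations together, we describe the state by a probability measure on phases and frequencies, and denote population averages by $\av\cdot$. The measure is transported by
\begin{equation}
\dot\theta=\omega+\im(He^{-i\theta}),\qquad H=1+KR,\qquad R=\av{e^{i\theta}}.\label{mf}
\end{equation}
System \eqref{model} corresponds to a measure with $N$ atoms. The velocity is Lipschitz in $\theta$ uniformly in $\omega$. Picard iteration therefore gives a unique solution for every initial measure, depending continuously on it in the weak topology, and $R$ is uniformly continuous in time. We call an initial state \emph{diffuse} if the conditional distribution of the phase at a given frequency has a density. The population \emph{fires} if
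\begin{equation*}
|R(t)|\ge\tfrac12\quad\text{for all }t\ge0,\qquad \liminf_{t\to\infty}t^{-1}\arg R(t)>0,
\end{equation*}
where the argument is followed continuously.

Let $Y=\Delta X$ be the detuning $\omega-\Omega$, and let $[y]$ denote $y$ clipped to the interval $[-1,1]$. We measure the heterogeneity by
\begin{equation*}
m=\av{[Y]^2}+|\av{[Y]}|,
\end{equation*}
which tends to zero with $\Delta$ for every distribution. Until Section \ref{sec5} we work under the assumption
\begin{equation}
|\Omega-1|+m+\big(1-|R(0)|\big)\le\delta,\label{small}
\end{equation}
with $\delta$ small depending on $K$. Positive constants $c,C$ depend only on $K$ unless stated otherwise, and an asterisk superscript denotes complex conjugation.

Let $\psi$ be the phase of a test unit of frequency $\Omega$, driven by $H$ and started at $\arg R(0)$. Put
\begin{equation*}
u=\theta-\psi,\qquad\zeta=e^{iu},\qquad W=\av\zeta-1,\qquad G=P+iQ=He^{-i\psi}.
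\end{equation*}
Then $R=e^{i\psi}(1+W)$, and \eqref{mf} becomes
\begin{gather}
\dot\psi=\Omega-\sin\psi+K\im W,\qquad G=e^{-i\psi}+K+KW,\label{psi}\\
\dot u=y-P\sin u-Q(1-\cos u),\qquad\text{or}\qquad
\dot\zeta=i(y-Q)\zeta+\tfrac12(G-G^*\zeta^2),\label{u}
\end{gather}
for a unit with detuning $y$. For $|\zeta|\le1$ the last equation is the Ott-Antonsen equation: it also transports the Poisson kernel with first moment $\zeta$.

Set $M=K+2$. A piecewise continuous function $G$ on $\mathbb R$ is called \emph{admissible} if $|G|\le M$ and
\begin{equation}
\int_s^tP\,dt'\ge\frac K4(t-s)-\ln\Big(1+\frac4{K^2}\Big)\qquad\text{for all }s<t.\label{adm}
\end{equation}

\begin{lemma}\label{lem1}
(a) There is $r_0>0$ with the following property for all admissible $G,\tilde G$. A solution of \eqref{u} with $|u(s)|+|y|\le r_0$ obeys $|u(t)|\le C(|u(s)|+|y|)$ for $t\ge s$. It converges exponentially to a solution $u_G(y,t)$, defined for all real $t$, and
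\begin{equation}
u_G=yU_G(t)+O(y^2),\qquad
|u_G-u_{\tilde G}|\le C|y|\int_0^\infty e^{-K\tau/8}|G-\tilde G|(t-\tau)\,d\tau,\label{core}
\end{equation}
where $U_G$ is independent of $y$ and $|U_G|\le C$.

(b) Under \eqref{small}, $|W(t)|\le C\sqrt\delta$ for all $t\ge0$, and $G$ is admissible when continued by the constant $K$ to $t<0$.
\end{lemma}

\begin{proof}
(a) We have $\dot u=y-Pu+n$ with $|n|\le Cu^2$ and $|\partial_un|\le C|u|$. By \eqref{adm}, the propagator of the linear part is at most $Ce^{-K(t-s)/4}$. Variation of constants gives the bound on $u$, and shows that the difference of two small solutions decays at rate $K/8$. Define $u_G$ as the limit of the solutions with $u(s)=0$ as $s\to-\infty$. The first formula in \eqref{core} holds with $U_G(t)=\int_{-\infty}^t\exp(-\int_s^tP)\,ds$. The second follows because replacing $G$ by $\tilde G$ changes $\dot u$ by at most $C|u||G-\tilde G|$.

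(b) Let $\ell=1-\sin\psi+K^2/2$. Then $\ell\ge(\cos^2\psi+K^2)/2\ge K|\cos\psi|$, so
\begin{equation*}
P+\frac{\dot\ell}\ell=K+\frac{K^2\cos\psi}{2\ell}+O(|\Omega-1|+|W|)\ge\frac K4
\end{equation*}
as long as $|\Omega-1|+|W|\le c$. Integration gives \eqref{adm} on that time interval. By (a), every unit satisfies $|\zeta-1|\le C(|u(0)|+|[y]|)$ there, the bound being trivial if $|u(0)|+|y|>r_0$. With $|u(0)|\le\pi$ we have $\av{u(0)^2}\le C(1-|R(0)|)$. Hence $|W|\le C\sqrt\delta$, and for small $\delta$ the interval is all of $[0,\infty)$.
\end{proof}

From now on we fix small numbers $\rho$ and $r\le r_0/2$, depending only on $K$, and take $\delta$ small compared to them. The interval $I=[\pi/2-\rho,\pi/2+\rho]$, taken modulo $2\pi$, is called the \emph{bottleneck}. By \eqref{psi} and Lemma \ref{lem1}, $\dot\psi\ge c$ outside its interior.

\section{Stationary states and the firing threshold}\label{sec3}

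For constant $G$ with $P>0$, Eq.~\eqref{u} has the familiar stationary solution \cite{S88,LCT10,KF19}
\begin{equation}
\zeta_G(y)=\frac G{|G|}\,Z\Big(\frac{y-Q}{|G|}\Big),\qquad Z(x)=ix+\sqrt{1-x^2}.\label{stat}
\end{equation}
We take the branch that maps the upper half-plane into the unit disk. It is H\"older continuous with exponent $1/2$. Real $|x|\le1$ describes locked units, and real $|x|>1$ describes drifting ones, for which $Z=i(x-\sgn x\sqrt{x^2-1})$. Note that $\zeta_G(y)=1+iy/P+O(y^2)$.

At the threshold of the homogeneous population, $\psi=\pi/2$ and $G$ equals $G_0=K-i$. Put $B=|G_0|=\sqrt{1+K^2}$. The contribution of a unit to the drive $\im W$ in \eqref{psi} is then
\begin{equation}
\Phi(y)=\im\zeta_{G_0}(y)=\frac1B\Big[K\im Z\Big(\frac{1+y}B\Big)-\re Z\Big(\frac{1+y}B\Big)\Big]=\frac yK+\frac{y^2}{2K^3}+O(y^3).\label{Phi}
\end{equation}
The total drive is
\begin{equation*}
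J=\av{\Phi(Y)},\qquad |J|\le Cm.
\end{equation*}
Its sign is governed by the even part $\Phi_e(y)=\Phi(y)+\Phi(-y)$.

\begin{lemma}[Sum rule]\label{lem2}
On $(0,\infty)$ the function $\Phi_e$ changes sign exactly once, from positive to negative, and
\begin{equation}
\int_0^\infty\frac{\Phi_e(y)}{y^2}\,dy=0.\label{sum}
\end{equation}
The function $\Psi(y)=\int_0^y\Phi_e(x)x^{-2}dx$ satisfies $0<\Psi(y)\le C\min(y,1/y)$, and $\Psi(y)\ge cy$ for $y\le1$.
\end{lemma}

\begin{proof}
The function $\im\zeta_{G_0}$ is bounded and harmonic in the upper half-plane. The Poisson formula gives
\begin{equation*}
\frac1\pi\int_0^\infty\frac{\Phi_e(y)}{y^2+\eta^2}\,dy=\frac{\im\zeta_{G_0}(i\eta)}\eta=\frac{\im[1-\eta/K+O(\eta^2)]}\eta .
\end{equation*}
Letting $\eta\to0$ yields \eqref{sum}.

For $0<y\le B-1$ we have $B^2\Phi_e=2K-\sqrt{B^2-(1+y)^2}-\sqrt{B^2-(1-y)^2}$, which is positive by concavity. For $y>B+1$ we have $\Phi_e<0$, since $\im Z$ is odd and decreases on $[1,\infty)$. In between,
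\begin{equation*}
B^2\Phi_e=K(2-p)-q,\qquad p=\sqrt{(1+y)^2-B^2},\qquad q=\sqrt{4y-p^2}.
\end{equation*}
This is negative for $p\ge2$. For $p<2$ it has the sign of
\begin{equation*}
n(p)=K^2(2-p)^2-q^2=K^2(2-p)^2+p^2+4-4\sqrt{p^2+B^2}.
\end{equation*}
Since $n'$ is convex and $n'(0)<0$, the function $n$ first decreases and then possibly increases. As $n(0)>0>n(2)$, it has exactly one zero in $(0,2)$. The claims on $\Psi$ follow from the single sign change, from \eqref{sum}, and from $\Psi'(0)=K^{-3}$.
\end{proof}

To define an exact threshold we need some smoothness. We say that $X$ has \emph{regular tails} if, outside a bounded interval, it has a $C^6$ density $g$ such that $x^jg^{(j)}(x)$ is integrable there for $j\le6$. This includes all bounded distributions. It also includes all scale mixtures of Gaussians, in particular the symmetric stable and Student distributions. For the rest of this section we assume regular tails and small $\Delta$.

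Using a fixed smooth cutoff, split the law of $Y$ into a measure $g_c$ supported in $|y|\le r$ and a density $h$ supported in $|y|\ge r/2$. The substitution $y=\Delta x$ shows that
\begin{equation*}
\epsilon=\av{|[Y]|}+\sum_{j\le6}\|h^{(j)}\|_{L^1}\to0\qquad(\Delta\to0).
\end{equation*}
For admissible $G$ and $\im y>0$, Eq.~\eqref{u} has exactly one solution $\zeta_G(y,t)$ that lies in the unit disk for all real $t$, see the Appendix. Its boundary values define the response of the population to the history of $G$,
\begin{equation*}
\cW[G](t)=\int\big(e^{iu_G(y,t)}-1\big)g_c(dy)+\int\big(\zeta_G(y,t)-1\big)h(y)\,dy,\qquad|\cW|\le C\epsilon .
\end{equation*}
Histories are compared in the norm $\|G\|_t=\sup_{\tau\ge0}(1+\tau)^{-3}|G(t-\tau)|$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem3}
(a) For admissible $G,\tilde G$ one has $|\cW[G](t)-\cW[\tilde G](t)|\le C\epsilon\|G-\tilde G\|_t$.

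(b) For constant $G$ near $G_0$, $\cW[G]=\av{\zeta_G(Y)}-1$, and its $C^2$ norm as a function of $(P,Q)$ is at most $C\epsilon$.

(c) For every diffuse initial state satisfying \eqref{small}, $W(t)-\cW[G](t)\to0$ as $t\to\infty$.
\end{lemma}

By (b) and the implicit function theorem, the self-consistency equation
\begin{equation}
w=\cW[e^{-i\vartheta}+K+Kw]\label{self}
\end{equation}
has a unique small solution $w(\vartheta)$ for $\vartheta$ in a neighborhood of $I$. Extend it from $I$ to a periodic function with $\|w\|_{C^2}\le C\epsilon$, and put
\begin{equation*}
F(\vartheta)=\sin\vartheta-K\im w(\vartheta),\qquad\Omega_c=\max F=F(\vartheta_c).
\end{equation*}
These quantities do not depend on $\Omega$. By \eqref{psi}, the roots of $F(\vartheta)=\Omega$ in $I$ are stationary states. Since $F$ is $C^2$-close to the sine, it is strictly concave on $I$, $\vartheta_c=\pi/2+O(\epsilon)$, and
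\begin{equation}
\Omega_c-F(\vartheta_c+x)=(1+O(\epsilon))(1-\cos x),\qquad F'^2\le C(\Omega_c-F).\label{fold}
\end{equation}
For $\Omega$ near one there are thus two such states below $\Omega_c$ and none above it.

The position of the fold is
\begin{equation}
\Omega_c=1-KJ+O(m^{4/3}).\label{thr}
\end{equation}
Indeed, for $G$ near $G_0$, Eq.~\eqref{stat} gives
\begin{equation*}
\zeta_G(y)-\zeta_{G_0}(y)=i[y](P^{-1}-K^{-1})+O\big([y]^2|G-G_0|^{1/2}\big),
\end{equation*}
by smoothness for $|y|\le r$ and by H\"older continuity for $|y|>r$. Therefore $|w|\le Cm$ on $I$, and $F(\pi/2+x)=\cos x-KJ+O(m|x|^{1/2}+m^{3/2})$. Maximizing over $x$ gives \eqref{thr}.

\section{Onset of the collective mode}\label{sec4}

The disappearance of a stationary state does not by itself imply firing. We first show that the population does fire above the threshold \eqref{thr}, up to a slightly larger error, without any assumption on the distribution. We then describe the transition exactly for regular tails.

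\subsection{Persistent firing for an arbitrary distribution}

\begin{theorem}\label{thm1}
For every $K>0$ there are $\delta,C_1>0$ such that every finite or infinite population satisfying \eqref{small} and
\begin{equation}
\Omega>1-KJ+C_1m^{6/5}\label{fire}
\end{equation}
fires.
\end{theorem}

The idea is that, in the bottleneck, the stable stationary solution gives the smallest possible time-averaged drive. Units that fail to settle on it can only help the population to fire.

\begin{proof}
By Lemma \ref{lem1} it suffices to bound the time that $\psi$ needs for each passage through $I$. Suppose there is no bound. A weak limit of time shifts is then a solution with the same frequency distribution, for which $\psi\in I$ and $|W|\le C\sqrt\delta$ at all $t\ge0$. We show that this contradicts \eqref{fire}.

Put $x=\psi-\pi/2$ and continue $G$ by $G_0$ to $t<0$. Then $|G-G_0|\le|x|+K|W|\le2\rho$, so $G$ is admissible. A bar denotes the average over $[0,L]$, with $L\to\infty$ along a sequence on which
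\begin{equation*}
\overline{x^2},\qquad D=\overline{|G-G_0|},\qquad\kappa=K^{-1}\,\overline{(K-P)U_G}
\end{equation*}
converge. Note that $|\kappa|\le CD$. Lower and upper bounds on other averages refer to lower and upper limits. We claim that every unit satisfies
\begin{equation}
\overline{\sin u}\ge\Phi(y)+\kappa[y]-C[y]^2D^{1/3}.\label{unit}
\end{equation}

\emph{(i) Units with $|y|>r$.} Let $\nu=1+y$ and $\phi=u+\arcsin(1/B)$. Then
\begin{equation*}
\dot\phi=\nu-B\sin\phi+d(t),\qquad|d|\le3|G-G_0|,\qquad B\sin u=K\sin\phi-\cos\phi .
\end{equation*}
For $0<\eta\le1$ put $z=Z((\nu+i\eta)/B)$. From $2i(\nu+i\eta)=B(z-1/z)$ we get $1-|z|\ge c\eta$. The variable $\xi=e^{i\phi}$ obeys $\dot\xi=-\frac B{2z}(\xi-z)(1+z\xi)+(\eta+id)\xi$. Since $\re[z\xi/(1+z\xi)]\le1/2$, it follows that
\begin{equation*}
\frac d{dt}\ln|1+z\xi|\le-\frac B2(\cos\phi-\re z)+\frac\eta2+\frac{C|d|}\eta .
\end{equation*}
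The logarithm is bounded in time, so $\overline{\cos\phi}\le\re Z(\nu/B)+C\sqrt\eta+CD/\eta$. Choosing $\eta=D^{2/3}$, or $\eta\to0$ if $D=0$, gives
\begin{equation*}
\overline{\cos\phi}\le\re Z(\nu/B)+CD^{1/3}.
\end{equation*}

Next let $\varrho(\nu)=\nu-B\im Z(\nu/B)$, the rotation number for $d=0$. Put $\nu'=\nu$ if $|\nu|\ge B+\eta$, and $\nu'=B+\eta$ otherwise. Then $\nu'\ge\nu$ and $\varrho(\nu')\le\varrho(\nu)+C\sqrt\eta$. Define $\Theta$ by $\Theta'(\phi)=\varrho(\nu')/(\nu'-B\sin\phi)$. This derivative is positive, has mean one over a period, and is at most $C/\sqrt\eta$. Hence $\Theta(\phi)-\phi$ is bounded and $\dot\Theta\le\varrho(\nu')+C|d|/\sqrt\eta$. With $\eta=D$ we obtain $\overline{\dot\phi}\le\varrho(\nu)+C\sqrt D$, and so
\begin{equation*}
\overline{\sin\phi}\ge\im Z(\nu/B)-C\sqrt D .
\end{equation*}
By \eqref{Phi}, $\overline{\sin u}\ge\Phi(y)-CD^{1/3}$. This implies \eqref{unit} because $[y]^2\ge r^2$.

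\emph{(ii) Units with $|y|\le r$ for which $\sin u\le K/B^2$ at some time.} Up to an error $r+6\rho$, the velocity in \eqref{u} is $1-\cos u-K\sin u$. This function has a stable zero at $u=0$, and its only other zero has $\sin u=2K/B^2$. For small $r$ and $\rho$ the unit therefore reaches $|u|\le r_0/2$ and converges to $u_G$. We may thus take $u=u_G$. Average \eqref{u}, and subtract the same equation for the constant $u_0=u_{G_0}$, for which $\sin u_0=\Phi(y)$:
\begin{equation*}
K\big(\overline{\sin u}-\Phi(y)\big)=\overline{(K-P)\sin u}-\overline{(Q+1)(1-\cos u)}+\overline{\cos u_0-\cos u}.
\end{equation*}
By \eqref{core} the right side is $K\kappa y+O(y^2D)$, which gives \eqref{unit}.

\emph{(iii) The remaining units.} They have $|y|\le r$ and $\sin u>K/B^2$ at all times. For small $r$ they satisfy \eqref{unit} with an additional term $c>0$ on the right. Let $p$ be their total mass.

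Fatou's lemma now gives $\overline{\im W}\ge J-CmD^{1/3}+cp$. For the units in (i) and (ii), $\limsup_{t\to\infty}|\zeta-1-iU_G[y]|\le C[y]^2$. Hence $\limsup|W|\le C(m+p)$, and $D^2\le C(\overline{x^2}+m^2+p)$. Since $\psi$ is bounded, averaging \eqref{psi} yields
\begin{equation*}
0\ge\Omega-1+c\,\overline{x^2}+K\,\overline{\im W}\ge\Omega-1+KJ+cD^2-Cm^2-CmD^{1/3}\ge\Omega-1+KJ-C_1m^{6/5},
\end{equation*}
where the last step minimizes over $D$. This contradicts \eqref{fire}.
\end{proof}

\subsection{The limit cycle and the SNIPER scenario}

\begin{theorem}\label{thm2}
Let $K>0$ and let $X$ have regular tails. There are $\delta,\Delta_0>0$ such that the following holds for $\Delta<\Delta_0$ and every diffuse initial state satisfying \eqref{small}.

(a) If $\Omega<\Omega_c$, then $R(t)$ converges to the mean field of one of the two stationary states in the bottleneck.

(b) If $\mu=\Omega-\Omega_c>0$, then \eqref{mf} has a periodic solution, independent of the initial state, whose mean field $R_p$ winds once around the origin in the period
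\begin{equation*}
T=(1+O(\epsilon))\,\frac{2\pi}{\sqrt{\mu(2+\mu)}} .
\end{equation*}
It attracts $R$, in the sense that $\min_s\max_{|\tau|\le L}|R(t+\tau)-R_p(s+\tau)|\to0$ as $t\to\infty$ for every $L$.
\end{theorem}

The proof treats \eqref{psi} as a scalar equation with weak memory, in the spirit of the theory of small delays \cite{C03}. The difficulty is that the memory decays only algebraically, while the speed in the bottleneck may be arbitrarily small.

\begin{proof}
\emph{Step 1: limit solutions.} Call a pair $(\psi,W)$ on $\mathbb R$ \emph{consistent} if $G=e^{-i\psi}+K+KW$ is admissible and $W=\cW[G]$. Call it a \emph{limit solution} if it also satisfies \eqref{psi}. Take any $t_n\to\infty$. By equicontinuity, a subsequence of the shifts of the given solution by $t_n$ converges locally uniformly, after subtracting multiples of $2\pi$ from $\psi$. By Lemma \ref{lem3}(a,c) the limit is a limit solution. It therefore suffices to classify these.

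Since $1+\tau+\tau'\le(1+\tau)(1+\tau')$, Lemma \ref{lem3}(a) gives $\|W-\tilde W\|_t\le C\epsilon(\|\psi-\tilde\psi\|_t+K\|W-\tilde W\|_t)$ for two consistent pairs. Thus
\begin{equation}
|W(t)-\tilde W(t)|\le C\epsilon\|\psi-\tilde\psi\|_t .\label{lip}
\end{equation}
Let $v=\dot\psi$ be the speed of a limit solution. If $\psi(t)\in I$, apply \eqref{lip} to the constant pair $(\vartheta,w(\vartheta))$ with $\vartheta=\psi(t)$, which is consistent by \eqref{self}. This gives
\begin{equation}
|v(t)-\Omega+F(\psi(t))|\le C\epsilon\sup_{\tau\ge0}\frac{|v(t-\tau)|}{(1+\tau)^2}.\label{mem}
\end{equation}
The same holds outside $I$, where the left side is at most $C\epsilon$ and $v\ge c$.

\emph{Step 2: a relative estimate of the speed.} Let $\mu=\Omega-\Omega_c\ne0$ and $b=|\mu|+\Omega_c-F$, so that $|\Omega-F|\le b$. For $0\le\lambda\le3$ put $b_\lambda(t)=b(\psi(t))+\lambda$ and $\Lambda(\lambda)=\sup_t|v|/b_\lambda$. This function is continuous, and $\Lambda(3)\le1$.

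Suppose that $\Lambda(\lambda)\le2$. By \eqref{fold}, $|\frac d{dt}b_\lambda^{-1/2}|\le C$. Since also $b_\lambda^{-1/2}\ge c$, we get
\begin{equation}
b_\lambda(t-\tau)\le C(1+\tau)^2b_\lambda(t).\label{slow}
\end{equation}
Then \eqref{mem} gives $|v-\Omega+F|\le C\epsilon b_\lambda$, whence $\Lambda(\lambda)\le1+C\epsilon<3/2$. By continuity, $\Lambda(\lambda)\le2$ for all $\lambda\in[0,3]$. In particular \eqref{slow} holds for $\lambda=0$, and
\begin{equation}
|v-\Omega+F(\psi)|\le C\epsilon\,b(\psi),\label{speed}
\end{equation}
with constants independent of $\mu$.

\emph{Step 3: the case $\mu>0$.} Now $b=\Omega-F$. By \eqref{speed}, $\psi$ increases from $-\infty$ to $\infty$, and $v=V(\psi)$ with $V=(1+O(\epsilon))b$. For two limit solutions let $\chi=\sup|V-\tilde V|/b\le C\epsilon$. Fix $\vartheta$, and shift time so that $\psi(0)=\tilde\psi(0)=\vartheta$. If $\psi(-\tau)=\tilde\psi(-\tau')$, then integration of $1/V-1/\tilde V$ gives $|\tau-\tau'|\le2\chi\tau$. With \eqref{slow} it follows that
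\begin{equation*}
|\psi(-\tau)-\tilde\psi(-\tau)|\le C\chi(1+\tau)^3b(\vartheta).
\end{equation*}
By \eqref{psi} and \eqref{lip}, $|V(\vartheta)-\tilde V(\vartheta)|\le C\epsilon\chi b(\vartheta)$. Hence $\chi=0$, and the limit solution is unique up to a time shift.

Since $(\psi+2\pi,W)$ is also a limit solution, $R_p=e^{i\psi}(1+W)$ is periodic. Its period $\int_0^{2\pi}d\vartheta/V$ is evaluated by \eqref{fold}. To obtain a periodic solution of \eqref{mf}, place the units of $g_c$ at the phases $\psi+u_G$, and distribute those of $h$ by the Poisson kernels with first moments $e^{i\psi}\zeta_G$. The convergence follows from Step 1.

\emph{Step 4: the case $\mu<0$.} By \eqref{speed}, every limit solution has $v\le\mu/2$ at $\psi=\vartheta_c$. By Step 1, the given solution has $\dot\psi<0$ at $\vartheta_c$ at all late times. As $\dot\psi\ge c$ outside the interior of $I$, its phase eventually stays in one of the two halves into which $\vartheta_c$ divides $I$. On that half $F$ is strictly monotone.

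Take a limit solution with values in that half, and let $v_0=\sup|v|$. The supremum and the infimum of $\psi$ are approached along times at which $v\to0$. By \eqref{mem}, $|\Omega-F|\le C\epsilon v_0$ at both values, and hence between them. Using \eqref{mem} again gives $v_0\le2C\epsilon v_0$, so $v_0=0$. Thus $\psi$ is the unique root of $F=\Omega$ in that half, and $W=w(\psi)$ by \eqref{lip}.
\end{proof}

In this regime the outcome is decided by the sign of $\Omega-\Omega_c$ alone. The coexistence of rest and oscillation found in \cite{KF19} is therefore excluded at small diversity among nearly synchronous diffuse states, for every distribution with regular tails.

\section{Impact of the tails and of large diversity}\label{sec5}

By \eqref{thr}, diversity lowers the threshold when $J$ is positive and exceeds the error term. For a symmetric density $g$,
\begin{equation*}
J=\Delta\int_0^\infty\frac{\Phi_e(y)}{y^2}\,\big(x^2g(x)\big)\Big|_{x=y/\Delta}\,dy .
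\end{equation*}
By Lemma \ref{lem2} the kernel has zero integral and one sign change. So $J$ measures how fast $x^2g(x)$ decreases at $x\sim1/\Delta$, and a Lorentzian tail is neutral. We now turn this observation into theorems. In this section the constants may also depend on the distribution.

\subsection{Tails lighter than the Lorentzian}

\begin{theorem}\label{thm3}
Let $K>0$ and let $X$ be nondegenerate.

(a) Suppose that $X$ is centered with finite variance, or is symmetric and satisfies \eqref{wlln}. Then there are parameters $(\Omega,\Delta)$ with $\Omega<1$, arbitrarily close to $(1,0)$, at which the population fires from every initial state with $|R(0)|\ge1-\delta/2$. The same parameters work almost surely for all large $N$ when the $X_j$ are independent samples. If $X$ has regular tails, they can be chosen so that Theorem \ref{thm2}(b) applies.

(b) Let $X$ have regular tails. If it is centered with finite variance, then
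\begin{equation}
\Omega_c=1-\frac{\av{X^2}\Delta^2}{2K^2}+o(\Delta^2).\label{var}
\end{equation}
If it is symmetric and $\Prob(|X|>x)\sim Ax^{-\alpha}$ with $A>0$ and $0<\alpha<2$, then
\begin{equation}
\Omega_c=1-(\alpha-1)Ak_\alpha\Delta^\alpha+o(\Delta^\alpha),\qquad k_\alpha=\frac{K\alpha}2\int_0^\infty\Psi(y)y^{-\alpha}dy>0.\label{power}
\end{equation}

(c) There is a smooth symmetric unimodal density, with regular tails and finite moments of all orders below two, that has the following property. For every $n$ there are $\Omega<1$ and $\Delta_1<\dots<\Delta_{2n}$ at which the periodic and the stationary cases of Theorem \ref{thm2} alternate.
\end{theorem}

Formula \eqref{var} agrees with the formal result of \cite{KT10}.

\begin{proof}
(a) It suffices to find, for every $C_2$, arbitrarily small $\Delta$ with
\begin{equation}
J>C_2m^{6/5}.\label{goal}
\end{equation}
For large $C_2$, the choice $\Omega=1-KJ/2$ then satisfies \eqref{fire}, and also $\Omega>\Omega_c$ if the tails are regular. The empirical values of $J$ and $m$ converge almost surely as $N\to\infty$, so \eqref{fire} persists for large samples.

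For finite variance, $|\Phi(y)-y/K|\le Cy^2$ and dominated convergence give $J=\av{X^2}\Delta^2/(2K^3)+o(\Delta^2)$. Moreover $m=O(\Delta^2)$. This proves \eqref{goal}, and also \eqref{var}.

For symmetric $X$, condition \eqref{wlln} gives
\begin{equation*}
m(\Delta)=\int_0^12y\Prob(|X|>y/\Delta)\,dy=o(\Delta).
\end{equation*}
Define $S(\Delta)=\frac12\av{|X|\,\Psi(\Delta|X|)}$. Differentiation gives $S'=J/\Delta^2$. By Lemma \ref{lem2},
\begin{equation*}
S\le Cm/\Delta\to0,\qquad m'=2\Delta\av{X^2\mathbf 1_{\Delta|X|<1}}\le CS\quad\text{almost everywhere}.
\end{equation*}
Suppose that \eqref{goal} fails for all small $\Delta$. Then $S\le C_2E$, where
\begin{equation*}
E(\Delta)=\int_0^\Delta m(x)^{6/5}x^{-2}dx<\infty .
\end{equation*}
Since $E$ is nondecreasing, integrating the bound on $m'$ gives $m\le C\Delta E$. Therefore $E'\le C\Delta^{-4/5}E^{6/5}\le C\Delta^{-4/5}E$ near zero. As $E(0)=0$ and $\Delta^{-4/5}$ is integrable, Gronwall's inequality gives $E=0$. Then $X=0$, which was excluded.

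(b) By dominated convergence and two integrations by parts,
\begin{equation*}
\frac J{\Delta^\alpha}=\frac1{2\Delta^\alpha}\int_0^\infty\Phi_e'(y)\Prob(|X|>y/\Delta)\,dy\ \to\ \frac A2\int_0^\infty\Phi_e'y^{-\alpha}dy=\frac{A\alpha(\alpha-1)}2\int_0^\infty\Psi y^{-\alpha}dy .
\end{equation*}
Since $m=O(\Delta^\alpha)$, Eq.~\eqref{thr} gives \eqref{power}.

(c) Let $\mathcal N$ be standard Gaussian and $j(s)=\av{\Phi(s\mathcal N)}$. Then $|j(s)|\le C\min(s^2,1)$, and $j(s)>0$ for small $s$. For large $s$ we have $j(s)<0$, because $sj(s)\to(2\pi)^{-1/2}\int_0^\infty\Phi_e\,dy$, which is negative by Lemma \ref{lem2}.

Take $X=\Gamma\mathcal N$, where the independent factor $\Gamma$ equals $2^{k^2}$ with probability $p_k\propto k!\,4^{-k^2}$, $k\ge1$. This law has the stated shape and moments. Fix $s$ and let $\Delta=s2^{-k^2}$ with $k\to\infty$. Since $\sum_{l<k}l!=o(k!)$ and $\sum_{l>k}p_l=o(p_k)$, we get $J=p_k(j(s)+o(1))$ and $m=O(p_k)$. By \eqref{thr}, $\Omega_c-1$ changes sign infinitely often as $\Delta\to0$. Choose $2n$ small diversities with alternating signs, and then $\Omega<1$ close enough to one.
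\end{proof}

\subsection{Lorentzian and heavier tails}

For $\alpha<1$, Eq.~\eqref{power} shows that small diversity raises the threshold. For a natural class of heavy tails, which contains the Lorentzian, no smallness is needed.

\begin{theorem}\label{thm4}
Let $X=\Gamma\mathcal C$, where $\mathcal C$ is standard Lorentzian and $\Gamma\ge0$ is independent of $\mathcal C$. Let $|\Omega|<1$, and let $K>0$ and $\Delta\ge0$ be arbitrary. If the initial phases of the infinite population lie in $[-\pi/2,\pi/2]$ and are independent of the frequencies, then $\re R\ge0$ for all $t\ge0$. Moreover, $R(t)$ converges exponentially to a limit that does not depend on the initial phases.
\end{theorem}

\begin{proof}
For a given field $H$ and initial phase, $e^{i\theta(t)}$ extends to a bounded holomorphic function of $\omega$ in the upper half-plane. The Poisson formula thus gives $R=\av z$, where
\begin{equation*}
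\dot z=(i\Omega-\gamma)z+\tfrac12(H-H^*z^2),\qquad z(0)=e^{i\theta(0)},\qquad\gamma=\Delta\Gamma .
\end{equation*}
For $x=\re z$ this yields $\dot x=(\sigma+\beta-\gamma-\re H^*z)x$, with $\sigma$ and $\beta$ defined by
\begin{equation*}
2\sigma x=K(1+|z|^2)\re R,\qquad2\beta x=1+|z|^2-2\Omega\im z\ge(1-|\Omega|)(1+|z|^2).
\end{equation*}
As long as $K\re R>|\Omega|-1$, the source $\sigma x+\beta x$ is positive. Then $x>0$ for $t>0$, and so $\re R\ge0$. By continuity this holds for all time. Consequently
\begin{equation*}
\beta\ge1-|\Omega|,\qquad0\le\sigma\le q(\sigma+\beta),\qquad q=\frac K{K+1-|\Omega|}<1 .
\end{equation*}
Allowing constants to depend on $\Omega$, we also have $\dot x\ge c-(\gamma+M)x$ and $\frac d{dt}|z|\le M-\gamma|z|$. Hence $c/(1+\gamma)\le x\le|z|\le C/(1+\gamma)$ for $t\ge1$.

Let $\tilde z$ be a forward time shift of this solution, or a solution with other initial phases of the same kind. Pair the units with equal $\gamma$ and put $p=|z-\tilde z|/\sqrt{x\tilde x}$, an increasing function of the hyperbolic distance in the right half-plane. Then $p\le C$ for $t\ge1$, uniformly in the units and in the shift.

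Suppose that $p\le p_0$ for all units and all $t\ge t_0$. The Cauchy-Schwarz inequality gives $|H-\tilde H|\le Kp_0(\re R\,\re\tilde R)^{1/2}$ and $(1+|z\tilde z|)^2\le(1+|z|^2)(1+|\tilde z|^2)$. Combine the difference equation \eqref{diff} with the equations for $x$ and $\tilde x$. The terms with $\gamma$, $\re H^*z$ and $\re\tilde H^*\tilde z$ cancel, and
\begin{equation*}
2\dot p\le-(\sigma+\beta+\tilde\sigma+\tilde\beta)p+2\sqrt{\sigma\tilde\sigma}\,p_0\le-(\sigma+\beta+\tilde\sigma+\tilde\beta)(p-qp_0).
\end{equation*}
Thus $p(t)\le p_0\big(q+e^{-(1-|\Omega|)(t-t_0)}\big)$. Iterating, the supremum of $p$ decays exponentially, and so does $|R-\tilde R|$. The time shifts give the convergence of $R$, and the other initial phases give the uniqueness of the limit.
\end{proof}

\begin{corollary}
Let $X$ be symmetric stable of index $\alpha\in(0,2]$, or Student distributed with $\alpha>0$ degrees of freedom, and let $K>0$. The infinite population started at the common phase $\arcsin\Omega$ fires for some $|\Omega|<1$ and some $\Delta$ if and only if $\alpha>1$.
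\end{corollary}

\begin{proof}
For $\alpha>1$, apply Theorem \ref{thm3}(a). For $\alpha=1$ both laws are Lorentzian, and for $\alpha<1$ both are scale mixtures of Lorentzians, so Theorem \ref{thm4} applies. In the stable case this follows from Bernstein's theorem, since the characteristic function $e^{-|k|^\alpha}$ is completely monotone in $|k|$. In the Student case it follows from
\begin{equation*}
(1+x^2)^{-s}=\frac{\sin\pi s}\pi\int_0^\infty\frac{\lambda^{-s}\,d\lambda}{1+\lambda+x^2},\qquad s=\frac{1+\alpha}2<1.\qedhere
\end{equation*}
\end{proof}

\subsection{Suppression by large diversity}

\begin{theorem}\label{thm5}
Let $K>0$, let $X$ have a density $g$, and let the initial state be diffuse. Then $\limsup_{t\to\infty}|R(t)|$ tends to zero as $\Delta\to\infty$, uniformly in $\Omega$ and in the initial state. If $g$ has three integrable derivatives, then for all large $\Delta$ the mean field converges to a constant independent of the initial state.
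\end{theorem}

\begin{proof}
For $|H|\le M$ on $\mathbb R$, let $z_H(y,t)$ be the solution of \eqref{ric} constructed in the Appendix, with $G=H$ and $\omega_0=\Omega$. Put $\mathcal R[H](t)=\int z_H(y,t)g(y/\Delta)\,dy/\Delta$. By \eqref{fade} and \eqref{weak}, $R-\mathcal R[H]\to0$ for the actual field, continued by a constant to $t<0$. For the same reason, $\mathcal R$ is continuous under locally uniform convergence of $H$.

Suppose that $g$ has three integrable derivatives. By \eqref{fade}, $|z_H-z_{\tilde H}|\le2\eta^{-1}(1+M/\eta)\|H-\tilde H\|_\infty$ on the line $\im y=\eta$. Applying \eqref{smear} with $n=3$ and $L=\Delta\ge M$ gives
\begin{equation*}
\|\mathcal R[H]-\mathcal R[\tilde H]\|_\infty\le C\Delta^{-1}\|H-\tilde H\|_\infty .
\end{equation*}
Every limit of time shifts of $H$ solves $H=1+K\mathcal R[H]$. For large $\Delta$ this solution is unique, hence invariant under time shifts, hence constant. This proves the second claim.

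Since $\mathcal R[0]=0$, we also have $|\mathcal R[H]|\le C/\Delta$. For a general density, compare with a smooth one $g_1$ to get $|\mathcal R[H]|\le\|g-g_1\|_{L^1}+C(g_1)/\Delta$. This proves the first claim.
\end{proof}

Theorems \ref{thm3}(a) and \ref{thm5} give the reentrant sequence for every density covered by the former. For suitable $\Omega<1$, the synchronous population rests at $\Delta=0$, nearly synchronous states fire at an intermediate diversity, and no diffuse state fires at large diversity.

\section{Summary and Conclusion}\label{sec6}

For noise-free active rotators with attractive sine coupling of any strength, we have shown that diversity can induce collective firing whenever the frequency distribution is nondegenerate and either has finite variance or is symmetric and obeys the weak law of large numbers. It cannot induce firing from rest in an infinite population whose distribution is a scale mixture of Lorentzians. Within the symmetric stable and Student families these two cases are exhaustive, and the boundary is the tail index one. The reason is the sum rule \eqref{sum}. Pairs of units with small opposite detunings push the population over the threshold, pairs with large detunings hold it back, and a Lorentzian tail makes the two effects cancel at leading order. The most widely used solvable distribution is therefore the critical one.

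For regular tails and small diversity, the onset from nearly synchronous diffuse states always has the SNIPER form. What depends on the distribution is the threshold curve $\Omega_c(\Delta)$. It may bend either way, and it may oscillate even for a unimodal density with a finite mean.

Our results do not identify the bifurcation that ends the firing at diversities comparable to the coupling, where \cite{KF19} located the Hopf curve and the hysteretic scenario. It also remains open whether Theorem \ref{thm4} extends to arbitrary initial states in the form of convergence to some stationary state, and how a phase lag or a delay alters the sum rule.

\appendix*
\section{Calculation of the response of the drifting units}

Both the original and the co-moving frame lead to the Riccati equation
\begin{equation}
\dot z=i\big(y+\omega_0(t)\big)z+\tfrac12(G-G^*z^2),\qquad|G|\le M,\label{ric}
\end{equation}
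with real $\omega_0$. In \eqref{u}, $\omega_0=-Q$. For $\eta=\im y\ge0$ we have $\frac d{dt}|z|^2=-2\eta|z|^2+(1-|z|^2)\re G^*z$, so the closed unit disk is invariant. Two solutions with different coefficients and the same $y$ satisfy
\begin{equation}
\frac d{dt}(z-\tilde z)=\Big[i(y+\omega_0)-\frac{G^*z+\tilde G^*\tilde z}2\Big](z-\tilde z)+i(\omega_0-\tilde\omega_0)\tilde z+\frac{(G-\tilde G)-(G-\tilde G)^*z\tilde z}2 .\label{diff}
\end{equation}

Let $\eta>0$ and $p=1-|z|^2+\eta/M$. Then
\begin{equation*}
\dot p+p\re G^*z\ge\eta(2|z|^2-|z|)\ge-\eta p/2,
\end{equation*}
since $2|z|^2-|z|\ge-1/8$ is negative only where $p\ge3/4$. It follows that $\exp\int_s^t(-\eta-\re G^*z)\,dt'\le(1+M/\eta)e^{-\eta(t-s)/2}$, and likewise for $\tilde z$. Inserting this in \eqref{diff} gives
\begin{equation}
|z-\tilde z|(t)\le\Big(1+\frac M\eta\Big)\Big[2e^{-\eta(t-s)/2}+\int_s^te^{-\eta(t-t')/2}\big(|G-\tilde G|+|\omega_0-\tilde\omega_0|\big)dt'\Big].\label{fade}
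\end{equation}
Letting $s\to-\infty$ shows that exactly one solution stays in the disk for all real $t$. It is the locally uniform limit of the solutions with $z(s)=0$, so it is holomorphic in $y$. By Fatou's theorem its boundary values exist at all integer times for almost every real $y$. By continuity of the flow they then exist at all times and solve \eqref{ric}. For constant coefficients the solution is constant, and in the co-moving frame it equals \eqref{stat}.

Two facts transfer \eqref{fade} to real $y$. First, if $E_k$ are uniformly bounded holomorphic functions in the upper half-plane that tend to zero pointwise, then their boundary values satisfy
\begin{equation}
\int hE_k\,dy\to0\qquad\text{for every }h\in L^1.\label{weak}
\end{equation}
This holds for Poisson kernels $h$, whose span is dense in $L^1$.

Second, let $E$ be bounded and holomorphic, let $\hat E(\eta)=\sup_{\im y=\eta}|E|$, and let $h$ have $n$ integrable derivatives. Integration by parts shows that the $j$th derivative of $\int h(y)E(y+i\eta)\,dy$ with respect to $\eta$ is $(-i)^j\int h^{(j)}(y)E(y+i\eta)\,dy$. Taylor's formula about $\eta=L$, evaluated at $\eta\to0$, therefore gives
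\begin{equation}
\Big|\int hE\,dy\Big|\le\hat E(L)\sum_{j<n}L^j\|h^{(j)}\|_{L^1}+\|h^{(n)}\|_{L^1}\int_0^L\eta^{n-1}\hat E(\eta)\,d\eta .\label{smear}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem3}]
(a) The contribution of $g_c$ is bounded by \eqref{core}. For that of $h$, use \eqref{smear} with $n=6$, $L=1$ and $E=\zeta_G-\zeta_{\tilde G}$. By \eqref{fade}, and since $\int_0^1\eta^4e^{-\eta\tau/2}d\eta\le C(1+\tau)^{-5}$, it is at most
\begin{equation*}
C\epsilon\int_0^\infty(1+\tau)^{-5}|G-\tilde G|(t-\tau)\,d\tau\le C\epsilon\|G-\tilde G\|_t .
\end{equation*}

(b) For $|y|\le r$, the function $e^{iu_G}=\zeta_G(y)$ is smooth in $(y,P,Q)$ and equals one at $y=0$. Its first two derivatives in $(P,Q)$ are thus $O(|y|)$. For $\im y=\eta\in(0,1]$, $\zeta_G$ is a root of $G^*\zeta^2-2i(y-Q)\zeta-G$. The $\zeta$-derivative of this polynomial at the root has modulus $2\big||G|^2-(y-Q)^2\big|^{1/2}\ge2\eta$. By implicit differentiation, the first two derivatives of $\zeta_G$ in $(P,Q)$ are $O(\eta^{-3})$, uniformly in $\re y$. The Taylor formula behind \eqref{smear}, with $n=6$ and $L=1$, can therefore be differentiated twice under the integral. This gives the bound $C\epsilon$.

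(c) Let $\zeta(y,t;u_0)$ be the trajectory with initial phase $u_0$. For fixed $u_0$, the difference $\zeta-\zeta_G$ is bounded and holomorphic in $y$, and tends to zero as $t\to\infty$ by \eqref{fade}. For almost every $u_0$, the product of $h$ with the initial phase density is integrable in $y$. Applying \eqref{weak} and then integrating over $u_0$ settles the contribution of $h$.

For real $|y|\le r$, let $j=\partial u(t)/\partial u_0=\exp(-\int_0^t\re G^*\zeta\,dt')$, and let $j_G$ be the same quantity along $u_G$. Then $\int_0^{2\pi}j\,du_0=2\pi$, and $j_G\le Ce^{-Kt/8}$ as in Lemma \ref{lem1}. Equation \eqref{diff} gives $|\zeta-e^{iu_G}|\le2\sqrt{jj_G}$. Hence
\begin{equation*}
\int_0^{2\pi}|\zeta-e^{iu_G}|\,du_0\le4\pi\sqrt{j_G}\to0 .
\end{equation*}
The integrand is bounded, so it also tends to zero when integrated against any density in $u_0$. Dominated convergence with respect to $g_c$ completes the proof.
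\end{proof}

\end{document}
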